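\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{lemA}{Lemma A}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\CC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{\bf Rigidity of the One-Factor Robust Epstein--Zin Problem of Reinsurance, Investment, and Surplus Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
This paper asks when the finite-horizon dynamic programming equation of an ambiguity-averse Epstein--Zin insurer can be reduced to other equations. The market has constant correlation and one factor: an Ornstein--Uhlenbeck Sharpe ratio, a square-root factor, or a Vasicek short rate. A reduction is a finite sequence of steps in the variables time and factor. Each step solves, with arbitrary data and previously computed coefficients, a linear partial differential equation, an algebraic ordinary or first-order partial differential equation, or another one-factor Epstein--Zin equation. When the elasticity of intertemporal substitution (EIS) is not one, preferences and correlation determine an index $n$, and the known linear case is $n=-1$. We prove that for $n\ne-1$ every reduction solves an Epstein--Zin equation of the same index. If also $n\ne\frac12,1$, it solves the original equation itself on an open set. Hence, for non-unit EIS, the Kraft--Seifried--Steffensen condition is necessary for any such reduction to linear problems. A reduction to time-additive power utility exists exactly when the EIS and the sum of risk and ambiguity aversion lie on opposite sides of one. Outside the three special indices, the consumption rules of distinct problems and all their factor derivatives are algebraically independent.

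\smallskip
\noindent{\bf JEL Classification}\quad G22 $\cdot$ G11 $\cdot$ C61

\section{Introduction}

An insurer decides how much claim risk to retain, how much to invest, and how much surplus to distribute. The stochastic differential utility of Duffie and Epstein \cite{DE} lets risk aversion and the elasticity of intertemporal substitution (EIS) affect these decisions separately. When investment opportunities are random, however, the dynamic programming equation is nonlinear. Exact results have come from transforming it into a problem that is already understood.

Several such transformations are known. Kim and Omberg \cite{KO} reduced a terminal wealth problem with an Ornstein--Uhlenbeck (O-U) Sharpe ratio to Riccati equations, and Wachter \cite{Wa} added consumption in a complete market. Campbell and Viceira \cite{CV} and Chacko and Viceira \cite{ChV} used a log-linearization built around unit EIS. Maenhout \cite{Ma} converted ambiguity aversion into risk aversion. Kraft et al. \cite{KSS13} found one further EIS at which a power transformation makes the equation linear, and Pu and Zhang \cite{PZ} gave the robust version. Guo et al. \cite{GLZ}, the starting point of this paper, asked whether an insurer's strategies can be found explicitly under realistic assumptions. They obtained exact formulas at these two values of the EIS and a Campbell--Shiller approximation at the others. At their baseline parameters the second value is $0.125$.

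For other preferences, Kraft et al. \cite{KSS17} construct the solution by an infinite iteration of linear problems, and Xing \cite{Xi} uses backward stochastic differential equations. Bayraktar and Lawless \cite{BL} and Tai \cite{Ta} treat the infinite horizon. Negative results have a narrower scope. The closest published one that we know is due to Kang et al. \cite{KGH}, who rule out exponential-polynomial trial solutions of degree above two in stochastic volatility models. In a related spirit, Gerhold \cite{Ge} proves that implied volatility is not D-finite. Excluding a class of formulas does not exclude a reduction, since the solution of a linear partial differential equation (PDE) need not have any formula. This leaves three questions.
\begin{enumerate}
\item Can some other transformation, possibly nonlocal and in several stages, reduce the problem to linear equations at further values of the EIS?
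\item When can recursive utility be reduced to time-additive utility?
\item Can the solution for one EIS, ambiguity level, or reinsurance price be obtained from the solutions for others?
\end{enumerate}

We answer them for a finite horizon and the one-factor O-U, square-root, and Vasicek markets of Assumption \ref{market}. Let $\varphi\neq1$ be the EIS, $R$ the sum of risk aversion and ambiguity aversion, and $\rho$ the constant correlation between the stock and the factor. Define the \emph{index}
\begin{equation}\label{index}
n=\frac{(1-R)\bigl(R+(1-R)\rho^2\bigr)}{R(1-\varphi)} .
\end{equation}
The linear case of \cite{KSS13,PZ,GLZ} is $n=-1$. The contributions are the following.

First, we prove a rigidity theorem (Theorem \ref{main}). We allow any finite chain of auxiliary equations in time and the factor, of the five types in Definition \ref{steps}. These include linear PDEs of any order and the nonlinear equations of other Epstein--Zin problems, all with arbitrary data. If $n\ne-1$, a chain that produces the optimal consumption rule must contain an Epstein--Zin equation of index $n$. If moreover $n\ne\frac12,1$, it must contain the original equation and its solution on an open set.

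Second, we determine which of these problems reduce to simpler classes. For $\varphi\ne1$, a reduction to linear equations exists if and only if $n=-1$. A reduction to time-additive power utility exists if and only if $(R-1)(1-\varphi)>0$. Thus neither exists when $R>1$ and $\varphi>1$, the usual configuration in long-run risk models.

Third, for indices other than $-1,\frac12,1$, we show that no differential-algebraic identity links the consumption rules of problems with different reduced data. In particular, no such identity converts the solution at one safety loading into the solution at another.

The proof has two parts. The first perturbs a solution by three or four high-frequency waves. Their interaction has a pole on a resonance quadric. A linear equation cannot produce this pole, and its residue identifies the nonlinear equation. The second part shows that the solution with the given terminal value satisfies no algebraic differential equation in the factor, so that the perturbations are available.

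The notion of a chain follows the irreducibility theory of Nishioka \cite{Ni} and Umemura \cite{Um} for ordinary differential equations (ODEs); see Freitag et al. \cite{FJM} for independence of solutions of ODEs. Resonant interactions as an obstruction to integrability go back to Zakharov and Schulman \cite{ZS}, and Svinolupov \cite{Sv} classified second-order evolution equations with higher symmetries. The second part adapts ideas of Ostrowski \cite{Os} and the counting of poles used by Guttmann and Enting \cite{GE} and Klazar \cite{Kl}.

Section \ref{sec2} states the algebraic rigidity theorem. Section \ref{sec3} sets up the insurer's problem. Section \ref{sec4} contains the main results, and Section \ref{sec5} applies them to the Campbell--Shiller method. Section \ref{sec6} concludes. The proofs are in the Appendix.

\section{Assumptions and rigidity theorem}\label{sec2}

A \emph{differential field} here is a field containing $\CC$ with two commuting $\CC$-linear derivations $\partial_\tau$ and $\partial_m$. We write $K\langle f\rangle$ for the field generated over $K$ by $f$ and its derivatives. In Section \ref{sec3} the consumption--wealth ratio will be seen to satisfy
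\begin{equation}\label{E}
\frac{c_\tau}{c}=a\left(\frac{c_{mm}}{c}+(n-1)\frac{c_m^2}{c^2}\right)+b\,\frac{c_m}{c}+Q-c .
\end{equation}

\begin{defi}[\textbf{Steps}]\label{steps}
An element $f$ of a differential extension of $K$ is obtained from $K$ by a \emph{step} if it satisfies one of the following equations with coefficients in $K$.
\begin{itemize}
\item[(S1)] $Pf=h$, where $P$ is a nonzero linear partial differential operator of any order.
\item[(S2)] $G(f,Xf,\dots,X^Nf)=0$, where $G$ is a nonzero polynomial, $N\ge0$, and $X=X_1\partial_\tau+X_2\partial_m\ne0$.
\item[(S3)] $G(f,f_\tau,f_m)=0$, where $G$ is a nonzero polynomial.
\item[(S4)] $f_\tau=\tilde a(f_{mm}+\tilde n f_m^2)+\tilde bf_m+\tilde Q-\tilde\delta f$, where $\tilde n\in\mathbb R$.
\item[(S5)] Equation \eqref{E} with coefficients $\tilde a,\tilde b,\tilde Q$ and index $\tilde n\in\mathbb R$, where $f\neq0$.
\end{itemize}
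We call (S1)--(S3) \emph{elementary steps}, (S4) a \emph{unit-EIS step}, and (S5) an \emph{Epstein--Zin step of index $\tilde n$}. No initial or boundary condition is imposed.
\end{defi}

\begin{defi}[\textbf{Free solution}]
A solution $c\neq0$ of \eqref{E} is \emph{free over $K$} if $c,c_m,c_{mm},\dots$ are algebraically independent over $K$.
\end{defi}

\begin{ass}\label{alg}
The coefficients $a,b,Q$ lie in $K$, with $a\ne0$ and $a_\tau=0$. The index $n$ is real and $n\ne-1$.
\end{ass}

\begin{thm}[\textbf{Algebraic rigidity}]\label{rigid}
Under Assumption \ref{alg}, let $c$ and $f$ lie in a differential extension of $K$. Suppose that $c$ solves \eqref{E}, that $f$ is obtained from $K$ by a step, and that $c$ is free over $K$ but not over $K\langle f\rangle$. Then the step is an Epstein--Zin step of index $n$. If $n\notin\{\frac12,1\}$, then moreover
\[
f=c\qquad\text{and}\qquad(\tilde a,\tilde b,\tilde Q)=(a,b,Q).
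\]
\end{thm}

This theorem does not require affine or polynomial market coefficients.

\section{Model formulation and robust optimization}\label{sec3}

\subsection{Model formulation}

Let $W_1,W_2,W_3$ be independent Brownian motions. The factor follows
\[
\dd m=\mu(m)\,\dd t+\beta(m)\bigl(\rho\,\dd W_1+\sqrt{1-\rho^2}\,\dd W_2\bigr),\qquad \rho\in[-1,1].
\]
The short rate is $r(m)$, and the stock, driven by $W_1$, has Sharpe ratio $\eta(m)$. Claims arrive at rate $\lambda$ and have moments $\mu_1,\mu_2$. Proportional reinsurance has safety loading $\theta_1>0$. In the diffusion approximation, retained claim risk has Sharpe ratio $\eta_0=\theta_1\mu_1\sqrt{\lambda/\mu_2}$. Wealth satisfies
\begin{equation}\label{wealth}
\dd X/X=(r+\eta\pi+\eta_0q-c)\,\dd t+\pi\,\dd W_1+q\,\dd W_3 .
\end{equation}
Here $\pi$ and $q$ are the stock and claim exposures per unit of wealth, and $c$ is the consumption--wealth ratio. For constant $r$, the fixed premium flow is absorbed into $X$ as in \cite{GLZ}. For random $r$ we take that flow to be zero. Setting $\eta_0=0$ gives the problem of an ordinary investor, to which the theorems also apply.

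\subsection{Robust optimization problem}

The insurer has risk aversion $0<\gamma\ne1$, EIS $\varphi>0$, time preference $\delta>0$, and utility $X_T^{1-\gamma}/(1-\gamma)$ at the horizon $T$. As in \cite{Ma,GLZ}, a drift distortion $\xi\in\mathbb R^3$ is penalized at the rate $(1-\gamma)v|\xi|^2/(2\Phi)$, where $v$ is the value function and $\Phi\ge0$. For $\Phi=0$ one sets $\xi=0$. Write $v=(xe^{u(t,m)})^{1-\gamma}/(1-\gamma)$. After division by $(1-\gamma)v$, the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation is
\begin{equation}\label{HJBI}
\begin{aligned}
\sup_{\pi,q,c}\inf_\xi\Bigl\{&u_t+\mu u_m+\tfrac12\beta^2u_{mm}+r+\eta\pi+\eta_0q-c-\tfrac12(\pi^2+q^2)\\
&+\tfrac12(1-\gamma)|Z|^2-\xi\cdot Z+\frac{|\xi|^2}{2\Phi}
+\delta\,\frac{(ce^{-u})^{1-1/\varphi}-1}{1-1/\varphi}\Bigr\}=0,
\end{aligned}
\end{equation}
where $Z=(\pi+\rho\beta u_m,\sqrt{1-\rho^2}\beta u_m,q)$ and $u(T,m)=0$. With $R=\gamma+\Phi$, the optimizers are
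\begin{equation}\label{opt}
\xi=\Phi Z,\qquad \pi=\frac{\eta+(1-R)\rho\beta u_m}{R},\qquad q=\frac{\eta_0}{R},\qquad c=\delta^\varphi e^{(1-\varphi)u}.
\end{equation}
Put $\tau=T-t$ and
\[
a=\frac{\beta^2}2,\quad b=\mu+\frac{1-R}{R}\rho\beta\eta,\quad V=r+\frac{\eta^2+\eta_0^2}{2R},\quad \Gamma=1-R+\frac{(1-R)^2\rho^2}{R}.
\]
For $\varphi\ne1$, substitution of \eqref{opt} gives
\[
u_\tau=a(u_{mm}+\Gamma u_m^2)+bu_m+V+\frac{c-\delta\varphi}{\varphi-1}.
\]
For $\varphi=1$ the last term becomes $\delta(\ln\delta-1-u)$, so the equation has the form (S4). For $\varphi\neq1$, the function $w=\ln c$ satisfies
\begin{equation}\label{W}
w_\tau=a(w_{mm}+nw_m^2)+bw_m+Q-e^w,\qquad w|_{\tau=0}=\varphi\ln\delta,
\end{equation}
where $Q=\delta\varphi+(1-\varphi)V$ and $n=\Gamma/(1-\varphi)$. This is \eqref{E} with the index \eqref{index}. We call $(a,b,Q,n,\delta^\varphi)$ the \emph{reduced data}.

\begin{ass}\label{market}
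The EIS is not one. The functions $a\neq0$, $b$, $V$ are polynomials in $m$ with $\deg b\le1$, and one of the following holds:
\begin{itemize}
\item[(i)] $\deg a=0$ and $\deg V=2$;
\item[(ii)] $\deg a=\deg V=1$;
\item[(iii)] $\deg a=0$ and $\deg b=\deg V=1$.
\end{itemize}
\end{ass}

Case (i) contains the O-U markets of \cite{GLZ,KO,Wa}. Case (ii) contains the Heston and Chacko--Viceira markets and a Cox--Ingersoll--Ross short rate. Case (iii) contains the Vasicek short rate.

Fix $T_0<T$ and an open interval $I$ on which $a>0$, and let $O=(T_0,T)\times I$. A \emph{classical solution} is a function $c=e^w$ such that $w\in C^{1,2}((T_0,T]\times I)$ solves \eqref{W}. It is $C^\infty$ up to $t=T$. This follows from the local parabolic estimates of \cite[Chapter IV]{LSU} applied to $c^n$ (to $w$ if $n=0$), whose equation is linear in the derivatives and whose terminal value is constant.

We impose no growth or lateral boundary condition. The results therefore apply to the optimal rule whenever the value function is a classical solution, whichever verification theorem is used to show this.

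\section{Rigidity of the robust optimal strategy}\label{sec4}

\subsection{Reductions under EIS $\neq$ 1}

We first verify the freeness required in Theorem \ref{rigid}. Equation \eqref{W} determines the Taylor series $\hat c\in\CC[m][[\tau]]$ of any classical solution at $\tau=0$.

\begin{thm}\label{free}
Under Assumption \ref{market}, let $n\ne-1$. Then $\hat c$ is free over $\CC(\tau,m)$. Hence, for a classical solution $c$, no nonzero polynomial in $t,m,c,c_m,c_{mm},\dots$ vanishes identically on $O$.
\end{thm}

Let $\mathcal C$ be the ring of complex functions that are defined and smooth on a dense open subset of $O$. Two such functions are identified if they agree on a dense open set.

\begin{defi}[\textbf{Chain}]\label{chain}
A \emph{chain} is a sequence $f_1,\dots,f_N\in\mathcal C$ with the following property. Let $\mathcal A_i$ be the ring generated by $\CC[t,m]$ and by $f_1,\dots,f_i$ with all their derivatives. Each $f_i$ satisfies one of (S1)--(S5) with coefficients in $\mathcal A_{i-1}$. Here an operator, polynomial, or vector field counts as nonzero if its coefficients do not all vanish on any nonempty open set. In (S5), $f_i$ is nonzero on a dense set. The chain \emph{computes} the elements of $\mathcal A_N$.
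\end{defi}

\begin{rem}
Elementary steps include division, roots, exponentials, logarithms, and indefinite integration in either variable. They include Riccati equations and every smooth Feynman--Kac representation in $(t,m)$. They also include $f=F(h)$ for any smooth function $F$ and any computed real $h$ that is nowhere locally constant, since $h_mf_\tau-h_\tau f_m=0$.

All equations are read in the coordinates $(t,m)$. An auxiliary Epstein--Zin problem with another clock $\tilde\tau(\tau)$ and another state $\tilde m(\tau,m)$ keeps the form (S5), with the same index, once its consumption ratio is multiplied by $\tilde\tau'$.
\end{rem}

\begin{thm}[\textbf{Rigidity}]\label{main}
Under Assumption \ref{market}, let $n\ne-1$ and let $c$ be a classical solution. Every chain that computes $c$, $u$, or $u_m$ contains an Epstein--Zin step of index $n$. If $n\notin\{\frac12,1\}$, one such step satisfies $f_i=c$ and $(\tilde a,\tilde b,\tilde Q)=(a,b,Q)$ on a nonempty open subset of $O$.
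\end{thm}

By \eqref{opt}, the theorem covers the value function and the surplus allocation. It also covers the hedging demand when $(1-R)\rho\ne0$. The reinsurance rule is explicit for all parameters.

\begin{rem}\label{exc}
The second assertion cannot be extended to $n=1$. In that case \eqref{E} reads $c_\tau=ac_{mm}+bc_m+Qc-c^2$. On a small rectangle, take a solution $c_1(m)$ of the stationary ODE with $0<c_1<c$. Then $c-c_1$ solves the equation with $Q-2c_1$ in place of $Q$, and $c_1,\,c-c_1$ is a chain that computes $c$. We do not know whether $n=\frac12$ is a true exception.
\end{rem}

\subsection{Linear and time-additive reductions}

The condition $n=-1$ is equivalent to $\varphi=\varphi^*$, where
\[
\varphi^*=1+\Gamma=\frac{1-(1-\rho^2)(R-1)^2}{R}.
\]
This is the EIS prescribed in \cite[Assumption 4.1]{GLZ}. For $\Phi=0$ it is the condition of \cite{KSS13}.

An ambiguity-neutral investor with time-additive power utility has $\Phi=0$ and $\varphi=1/\gamma$. The index is then $-(\gamma(1-\rho^2)+\rho^2)$, which ranges over all negative numbers. We therefore call an Epstein--Zin step of negative index a \emph{time-additive step}.

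\begin{cor}\label{class}
Under Assumption \ref{market}, let $c$ be a classical solution.
\begin{itemize}
\item[(a)] A chain of elementary and unit-EIS steps computes $c$ if and only if $\varphi=\varphi^*$.
\item[(b)] A chain of elementary, unit-EIS, and time-additive steps computes $c$ if and only if $(R-1)(1-\varphi)>0$.
\end{itemize}
\end{cor}

Sufficiency in (a) is due to \cite{KSS13,PZ}. Sufficiency in (b) is a change of parameters; the resemblance of the two equations is noted in \cite{BL}. The new content is necessity. If $R>1$, then $\varphi^*\le1/R<1$. If $(1-\rho^2)(R-1)^2\ge1$, no non-unit EIS satisfies (a). For $\Phi=0$, the condition in (b) is the restriction $(1-\gamma)/(1-1/\varphi)>0$ under which \cite{Ta} solves the infinite-horizon problem.

\subsection{Independence across parameters}

\begin{cor}\label{indep}
Let $c_1,\dots,c_N$ be classical solutions on $O$ of problems that satisfy Assumption \ref{market} and have pairwise distinct reduced data. Suppose that no index equals $-1$ and that each of $\frac12$ and $1$ occurs at most once as an index. Then the functions
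\[
\partial_m^{\,i}c_j,\qquad i\ge0,\quad 1\le j\le N,
\]
are algebraically independent over $\CC[t,m]$.
\end{cor}

Time derivatives can be eliminated by \eqref{E}. Thus every differential-algebraic identity among the $c_j$ follows from their separate equations. Changing any one of $\theta_1$, $\Phi$, $\varphi$ changes $Q$, and so gives an independent consumption rule, provided the indices avoid $-1,\frac12,1$. Maenhout's equivalence is consistent with this, because it leaves the reduced data unchanged.

\section{Campbell--Shiller approximation under EIS $\neq$ 1}\label{sec5}

The Campbell--Shiller method replaces $e^w$ in \eqref{W} by its tangent $\bar c\,(1-\ln\bar c+w)$ at a level $\bar c>0$. In \cite{GLZ} the level is constant. It could also depend on $(t,m)$ and be updated from the previous approximation. In each case the linearized equation is a unit-EIS step with $\tilde\delta=\bar c$. Corollary \ref{class}(a) therefore has the following special case.

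\begin{cor}
Under Assumption \ref{market}, let $\varphi\ne\varphi^*$. No finite sequence of elementary steps and Campbell--Shiller linearizations at previously computed levels yields a classical solution of \eqref{W}.
\end{cor}

The same holds for finitely many perturbation corrections around $\varphi=1$. It also holds for a scheme that solves one linear equation per iteration, as in \cite{KSS17}, starting from an explicit guess. These statements concern exactness and do not limit the numerical accuracy of the methods.

\section{Conclusion}\label{sec6}

In the standard one-factor markets with a finite horizon and non-unit EIS, the index \eqref{index} decides whether the insurer's problem can be reduced to a simpler class. Linear reductions exist only at index $-1$, and time-additive reductions only at negative indices. Outside the indices $-1,\frac12,1$, every chain that solves the problem contains the problem itself. The results do not cover the infinite horizon, auxiliary problems with more state variables or a non-constant index, or constructions with infinitely many steps.

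\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

Apart from $\tau,m,c,w,a,b,Q,n$ and the symbols in the statement being proved, notation is local to each proof.

\subsection*{Proof of Theorem \ref{rigid}:}

Algebraic extensions do not affect freeness, so assume $\sqrt a\in K$. Put $L=K\langle c,f\rangle$ and $\partial=\sqrt a\,\partial_m$, which commutes with $\partial_\tau$. Let $\cD=L[\partial_\tau,\partial]$ be the ring of linear differential operators. With $p=\partial c/c$, equation \eqref{E} reads
\[
c_\tau/c=\partial p+np^2+\hat bp+Q-c,\qquad \hat b\in K.
\]
The space $\Omega=\Omega_{L/K}$ of K\"ahler differentials is a $\cD$-module, and $\dd:L\to\Omega$ commutes with both derivations \cite{Jo}. The element $\omega=\dd c/c$ satisfies
\[
H\omega=0,\qquad H=\partial_\tau-\partial^2-(2np+\hat b)\partial+c .
\]
By freeness, the $\partial^j\omega$ are linearly independent over $L$. Since $\cD=L[\partial]\oplus\cD H$, the annihilator of $\omega$ is exactly $\cD H$.

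Choose a nonzero polynomial relation of least total degree among $c,\partial c,\dots$ over $K\langle f\rangle$. After clearing denominators it is an identity
\begin{equation}\label{rel}
F(c,\partial c,\dots;\ f\text{ and its derivatives})=0
\end{equation}
with coefficients in $K$. In cases (S4) and (S5) we first eliminate the $\tau$-derivatives of $f$. Put $\tilde\omega=\dd f/f$ in case (S5) and $\tilde\omega=\dd f$ otherwise. The differential of \eqref{rel} is
\begin{equation}\label{lin}
P\omega+\tilde P\tilde\omega=0,\qquad 0\ne P\in L[\partial],\quad \tilde P\in\cD .
\end{equation}
Here $P\ne0$ by minimality of the degree, and $\tilde P\in L[\partial]$ in cases (S4) and (S5).

\step{Step 1: One wave.}
There is a differential field $U\supset L$ on which every nonzero element of $\cD$ is surjective, and which contains $y_0\ne0$ with
\begin{equation}\label{transport}
(2\partial+2np+\hat b)y_0=0 .
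\end{equation}
Indeed, consider an equation $Ay=h$ with $A\ne0$ over any differential field. The derivatives of $Ay-h$ are affine in the derivatives of $y$. Their linear span does not contain $1$, because the operator ring has no zero divisors. It does not contain $y$ if $A$ has positive order. They therefore generate a prime differential ideal, which gives a solution in a field extension, nonzero if $A$ has positive order. Transfinite iteration gives $U$.

Let $k$ be a constant indeterminate. Define the $\cD$-module $N_1=U((k^{-1}))\varepsilon$ by $\partial\varepsilon=k\varepsilon$ and $\partial_\tau\varepsilon=k^2\varepsilon$. A nonzero element of $L[\partial]$ acts as a nonzero multiple of a power of $k$ plus terms of lower degree, so it acts bijectively. A general nonzero element of $\cD$ acts as $k^j(A_0+k^{-1}A_1+\cdots)$ with $A_i\in\cD$ and $A_0\ne0$. Solving term by term shows that it acts surjectively.

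The Ore localization of $\cD$ at $L[\partial]\setminus\{0\}$ is a skew polynomial ring in $\partial_\tau$ over a division ring. It is therefore a principal left ideal domain \cite[Chapters 1--2]{MR}. The module $N_1$ is divisible over it, hence injective by Baer's criterion. Localization is exact, so $N_1$ is also an injective $\cD$-module.

Choose $y_j\in U$ with $(2\partial+2np+\hat b)y_{j+1}=Hy_j$, and put $y=\sum_{j\geq0} y_jk^{-j}$. Then $H(y\varepsilon)=0$, so $\omega\mapsto y\varepsilon$ defines a $\cD$-linear map on $\cD\omega$. By injectivity it extends to a $\cD$-linear map
\[
\Delta:\Omega\to N_1,\qquad \Delta\omega=y\varepsilon .
\]
Write $\Delta\tilde\omega=\tilde y\varepsilon$. Since $P(y\varepsilon)\ne0$, equation \eqref{lin} gives $\tilde y\ne0$ and $\tilde P\ne0$.

\step{Step 2: Four waves.}
Let $k_1,\dots,k_4$ be constant indeterminates. Let $\Lambda$ be the ring of formal sums $\sum_{j\le j_0}\lambda_j$, where $\lambda_j\in U(k_1,\dots,k_4)$ is homogeneous of degree $j$. Put
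\[
B=\Lambda[\varepsilon_1,\dots,\varepsilon_4]/(\varepsilon_1^2,\dots,\varepsilon_4^2),\qquad
\partial\varepsilon_i=k_i\varepsilon_i,\quad\partial_\tau\varepsilon_i=k_i^2\varepsilon_i ,
\]
and let $J=(\varepsilon_1,\dots,\varepsilon_4)$. For $S\subset\{1,2,3,4\}$ write
\[
\varepsilon_S=\prod_{i\in S}\varepsilon_i,\qquad k_S=\sum_{i\in S}k_i,\qquad
\sigma_S=\sum_{\substack{i,j\in S\\ i<j}}k_ik_j,\qquad \Pi_S=\prod_{i\in S}k_i .
\]
The coefficient of $\varepsilon_S$ in $g\in B$ is denoted by $g_S$.

For $|S|\ge2$, the polynomials $k_S$ and $\sum_{i\in S}k_i^2$ are algebraically independent. Every nonzero element of $\cD$ thus acts on $\Lambda\varepsilon_S$ as multiplication by a nonzero homogeneous polynomial plus terms of lower degree. It acts bijectively, by a geometric series. So $\Lambda\varepsilon_S$ is a vector space over the division ring of fractions of $\cD$, and is an injective $\cD$-module.

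Let $\Delta_i$ be $\Delta$ with $(k_i,\varepsilon_i)$ in place of $(k,\varepsilon)$. We claim that there is a homomorphism of differential $K$-algebras
\[
\chi:L\to B,\qquad \chi(h)\equiv h+\sum_i\Delta_i(\dd h)\pmod{J^2}.
\]
The formula defines it modulo $J^2$. Suppose it is defined modulo $J^l$, where $l\ge2$. A field extension of characteristic zero is formally smooth \cite[Theorem 26.9]{Mat}, so $\chi$ lifts to a $K$-algebra homomorphism modulo $J^{l+1}$. For $D\in\{\partial_\tau,\partial\}$, the defect $D\chi-\chi D$ is a $K$-derivation into $N=J^l/J^{l+1}$. Write it as $e_D\circ\dd$, with $e_D:\Omega\to N$ linear over $L$.

The rules $D(\nu,\alpha)=(D\nu+e_D\alpha,D\alpha)$ make $N\oplus\Omega$ a $\cD$-module. The two operators commute, as one sees by expanding $\partial\partial_\tau\chi(h)=\partial_\tau\partial\chi(h)$. Since $N$ is injective, the projection onto $\Omega$ has a $\cD$-linear section $\alpha\mapsto(s\alpha,\alpha)$. This means $Ds+e_D=sD$, so $\chi+s\circ\dd$ commutes with both derivations modulo $J^{l+1}$. As $J^5=0$, the claim follows.

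\step{Step 3: The resonance pole.}
Put $z=\ln(\chi(c)/c)\in J$ and $g=(e^{nz}-1)/n$, with $g=z$ if $n=0$. These series are finite. Both $c$ and $\chi(c)$ solve \eqref{E}, so
\[
z_\tau=\partial^2z+n(\partial z)^2+(2np+\hat b)\partial z-c(e^z-1).
\]
Multiplying by $e^{nz}$ and expanding in $g$ gives
\begin{equation}\label{nonlin}
Hg=-\tfrac12A_2g^2-\tfrac16A_3g^3+O(g^4),\qquad A_2=(1+n)c,\quad A_3=(1-n^2)c .
\end{equation}
On $\Lambda\varepsilon_S$ with $|S|\geq2$, the leading term of $H$ is $\sum_{i\in S}k_i^2-k_S^2=-2\sigma_S$.

Write $\sim$ for equality of leading terms, and let $g_i\sim y_0k_i^e$. Here $e=0$, but we keep $e$ in order to reuse the calculation. Since $A_2\ne0$, equation \eqref{nonlin} gives $g_{ij}\sim\frac12A_2y_0^2(k_ik_j)^{e-1}$. For $S=\{1,2,3\}$, the coefficient of $\varepsilon_S$ on its right side is
\[
-A_2(g_1g_{23}+g_2g_{13}+g_3g_{12})-A_3g_1g_2g_3 .
\]
Consequently
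\begin{equation}\label{amp}
g_{S}\sim\frac{A\,y_0^3\,\Pi_S^{\,e}}{2\sigma_S}\Bigl(\frac{k_S}{\Pi_S}\Bigr)^{\iota},
\qquad
(A,\iota)=\begin{cases}(A_3,0),&A_3\ne0,\\ (A_2^2/2,\,1),&A_3=0.\end{cases}
\end{equation}

For $|S|\ge3$, the quadratic form $\sigma_S$ has rank $|S|$ and is irreducible. Call an element of $\Lambda$ \emph{$S$-regular} if none of its homogeneous terms has a pole along $\sigma_S=0$. Such elements form a differential subring. For $S'\subsetneq S$, the coefficient $g_{S'}$ is $S$-regular, because inverting $H$ on $\Lambda\varepsilon_{S'}$ introduces only powers of $\sigma_{S'}$ as denominators. In contrast, the leading term \eqref{amp} has a pole along $\sigma_{123}=0$.

\step{Step 4: Elementary steps are impossible.}
In cases (S2) and (S3), choose $G$ of least total degree. Its linearization annihilates $\dd f$, hence $\tilde y\varepsilon$. This linearization is a nonzero polynomial in one nonzero vector field, or a nonzero operator of order at most one. A nonzero vector field acts on $N_1$ with leading term a nonzero multiple of $k^2$ or of $k$. So the linearization is injective on $N_1$, contradicting $\tilde y\ne0$.

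In case (S1), put $\tilde g=\chi(f)-f$. It solves the homogeneous linear equation, so $\tilde g_S=0$ for $|S|\ge2$ by Step 2. Apply $\chi$ to \eqref{rel} and take the coefficient of $\varepsilon_S$ with $|S|\ge3$. Apart from the linearization \eqref{lin}, this involves only coefficients indexed by proper subsets of $S$. Hence
\begin{equation}\label{cancel}
P(g_S\varepsilon_S)+\tilde P(\tilde g_S\varepsilon_S)\ \text{ is an $S$-regular multiple of }\varepsilon_S .
\end{equation}
For $S=\{1,2,3\}$ the second term is zero. The leading term of the first is \eqref{amp} times a nonzero multiple of a power of $k_S$, so it has a pole along $\sigma_S=0$. This is a contradiction.

\step{Step 5: The residue identifies the equation.}
Now let the step be (S4) or (S5). Its linearization $\tilde H$ annihilates $\tilde y\varepsilon$, and acts on $N_1$ as $(1-\tilde a/a)k^2$ plus terms of lower degree. Hence $\tilde a=a$.

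In case (S4) put $\tilde p=\partial f$ and $\tilde z=\chi(f)-f$. In case (S5) put $\tilde p=\partial f/f$ and $\tilde z=\ln(\chi(f)/f)$. Define $\tilde g$ from $\tilde z$ and $\tilde n$ as in Step 3, and write $\tilde y\sim\tilde y_0k^{e}$. Then \eqref{transport} and \eqref{nonlin} hold with tildes, where
\[
(\tilde A_2,\tilde A_3)=(\tilde\delta\tilde n,\,-\tilde\delta\tilde n^2)\ \text{ in (S4)},\qquad
(\tilde A_2,\tilde A_3)=((1+\tilde n)f,\,(1-\tilde n^2)f)\ \text{ in (S5)}.
\]
The coefficients $\tilde g_{S'}$ with $S'\subsetneq S$ are $S$-regular, so \eqref{cancel} holds again. If $\tilde A_2=0$, the equation for $\tilde g$ is exactly $\tilde H\tilde g=0$, and the contradiction of Step 4 recurs. Thus $\tilde A_2\ne0$, and \eqref{amp} holds with tildes.

Let $P_0\partial^{\,j}$ be the leading term of $P$. Applying $\Delta$ to \eqref{lin} shows that $\tilde P$ has leading term $\tilde P_0\partial^{\,j-e}$, with $P_0y_0+\tilde P_0\tilde y_0=0$. For $S=\{1,2,3\}$, the leading terms of the two summands in \eqref{cancel} are
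\[
\frac{P_0Ay_0^3\,k_S^{\,j+\iota}\,\Pi_S^{-\iota}}{2\sigma_S}
\qquad\text{and}\qquad
\frac{\tilde P_0\tilde A\tilde y_0^3\,k_S^{\,j-e+\tilde\iota}\,\Pi_S^{\,e-\tilde\iota}}{2\sigma_S}.
\]
Both have a pole along $\sigma_S=0$. They must therefore have the same degree, and the poles must cancel. This gives
\begin{equation}\label{match}
e=\tilde\iota-\iota,\qquad Ay_0^2=\tilde A\tilde y_0^2 .
\end{equation}
Take the logarithmic $\partial$-derivative of the second identity and use \eqref{transport}. We obtain $\ell p-\tilde\ell\tilde p\in K$, where
\[
\ell=1-2n\ \text{ if }n\ne1,\qquad \ell=0\ \text{ if }n=1 .
\]
In case (S5), $\tilde\ell$ is defined from $\tilde n$ in the same way. In case (S4), $\tilde\ell=-2\tilde n\ne0$. Apply $\Delta\circ\dd$, noting that $\dd p=\partial\omega$ and $\dd\tilde p=\partial\tilde\omega$. Since $\partial$ is injective on $N_1$,
\begin{equation}\label{ell}
\ell y=\tilde\ell\tilde y .
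\end{equation}

Suppose $n\notin\{\frac12,1\}$, that is, $\ell\ne0$. Then $\tilde\ell\ne0$ and $\iota=\tilde\iota=0$. By \eqref{match} and \eqref{ell},
\[
\tilde A_3=(\tilde\ell/\ell)^2(1-n^2)\,c .
\]
In case (S4) this puts $c$ in $K$, which contradicts freeness. In case (S5) it makes $f$ a constant multiple of $c$. Then $\tilde\omega=\omega$, so $\tilde y=y$ and $\tilde\ell=\ell$. Hence $\tilde n=n$, and the last display gives $f=c$. Subtracting the two equations for $c$ and using freeness gives $\tilde b=b$ and $\tilde Q=Q$.

\step{Step 6: The indices $\frac12$ and $1$.}
If $\ell=0$, then $\tilde\ell=0$ by \eqref{ell}. So the step is (S5) and $n,\tilde n\in\{\frac12,1\}$. Suppose $n\ne\tilde n$. What follows is symmetric in the two solutions, so let $g$ belong to index $1$ and $\tilde g$ to index $\frac12$. Write $g_i\sim y_0k_i^{e}$. By \eqref{match}, $\tilde g_i$ has degree $e-1$. If $P$ has order $j$, then $\tilde P$ has order $j+1$.

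For index $1$, equation \eqref{nonlin} is exactly $Hg=-cg^2$. It gives $g_S\sim c^{|S|-1}y_0^{|S|}\Pi_S^{\,e-1}\gamma_S$, where $\gamma_i=k_i$, $\gamma_S=1$ for $|S|=2$, and $\gamma_S=k_S/\sigma_S$ for $|S|=3$. For $S=\{1,2,3,4\}$,
\[
\gamma_S=\frac1{\sigma_S}\Bigl(3+\sum_{i=1}^4\frac{k_i\,k_{S\setminus i}}{\sigma_{S\setminus i}}\Bigr).
\]
Since $\sigma_S=\sigma_{S\setminus i}+k_ik_{S\setminus i}$, the bracket equals $3-4=-1$ on $\sigma_S=0$. So the leading term of $P(g_S\varepsilon_S)$ has degree $j+4e-6$ and a pole along $\sigma_S=0$.

For index $\frac12$, the right side of \eqref{nonlin} is a cubic polynomial. The coefficients of $\tilde g$ with two, three, and four indices therefore have degrees at most $2(e-1)-2$, $3(e-1)-2$, and $4(e-1)-4$. Thus $\tilde P(\tilde g_S\varepsilon_S)$ has degree at most $j+4e-7$ and cannot cancel the pole. This contradicts \eqref{cancel}. Hence $\tilde n=n$. \qed

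\subsection*{A lemma on travelling waves}

\begin{lemA}
Let $n\ne-1$ be real. Let $\varrho=\sum_{j\ge1}\varrho_j(\nu)Z^j$ be the formal solution of
\begin{equation}\label{wave}
(1+\varrho)\,Z\partial_Z\varrho=\nu\varrho-n\varrho^2+Z .
\end{equation}
Then the union of the pole sets of the rational functions $\varrho_j(\nu)$ is infinite.
\end{lemA}

\begin{proof}
We have $\varrho_j=(1-\nu)^{-j}e_j$, where $e_1=1$ and
\begin{equation}\label{rec}
(\nu-j)e_j=\Bigl(n+\frac j2\Bigr)\sum_{i=1}^{j-1}e_ie_{j-i},\qquad j\ge2 .
\end{equation}
The poles of $e_j$ lie in $\{2,\dots,j\}$. If $n>-1$, then $e_i(J)>0$ for all $i<J$. So $e_J$ has a pole at $J$ for every integer $J\ge2$.

Now let $N=-n>1$ and $J=\lfloor N\rfloor+1$, so that $N<J<2N$. For $2\le j\le J$ the factor $n+j/2$ is negative. By induction $(-1)^{i-1}e_i(J)>0$ for $i<J$. Hence $\varrho_J$ has a simple pole at $J$, while $\varrho_1,\dots,\varrho_{J-1}$ are regular there. We assume that the union of the pole sets is finite and contradict this fact.

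\step{Step 1: A power series.}
On a compact set of $\nu$ that avoids the positive integers, $|n+j/2|/|\nu-j|$ has a bound $M$ independent of $j$. Comparing \eqref{rec} with the Catalan recurrence gives $|e_j|\le(4M)^{j-1}$. Define $Z(E)=E+O(E^2)$ by $EZ'=Z(1+\varrho(Z))$, and put
\[
G(E;\nu)=(E/Z)^N=1+\sum_{j\ge1}G_j(\nu)E^j .
\]
This converges for small $E$, uniformly on such compact sets. With $\theta=E\partial_E$ and $\mu=1-1/N\in(0,1)$, equation \eqref{wave} gives
\begin{equation}\label{emden}
\theta G=-N\varrho G,\qquad \theta^2G-\nu\,\theta G=-NEG^\mu .
\end{equation}
By the first identity, $JG_J+N\varrho_J$ is a polynomial in $\varrho_1,\dots,\varrho_{J-1}$. So $G_J$ has a nonzero residue at $J$.

\step{Step 2: Large $\nu$.}
Choose a circle of non-integer radius $\nu_0$, centred at $0$, that encloses all the poles. By \eqref{rec}, $\nu^{j-1}e_j$ is bounded at infinity. The maximum principle outside the circle gives $|e_j(\nu)|\le(M'/|\nu|)^{j-1}$ for $|\nu|\ge\nu_0$, with $M'$ independent of $j$. For large real $\nu$ it follows that
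\[
\varrho(Z)=-\frac{Z}{\nu-1}\bigl(1+O(1/\nu)\bigr)\quad\text{uniformly for }|Z|\le2(\nu-1).
\]
So $1+\varrho$ has a first positive zero $Z_*$ inside this disc. The function $Z(E)$ therefore exists for all $E>0$ and increases to $Z_*$. Thus $G$ lies between positive multiples of $(1+E)^N$, and $\theta G=O(G)$. For $\nu>N$ we have $E^{-\nu}\theta G\to0$ at infinity. Integrating \eqref{emden} twice gives
\begin{equation}\label{fix}
G=1+T_\nu(G^\mu),\qquad (T_\nu h)(E)=N\int_0^E\!\!\int_1^\infty\lambda^{-\nu}h(\lambda s)\,\dd\lambda\,\dd s .
\end{equation}

\step{Step 3: Continuation to $\nu=J$.}
Let $\mathcal X_l$ be the Banach space of continuous complex functions on $[0,\infty)$ with norm $\sup|h|/(1+E)^l$. The operator $T_\nu:\mathcal X_{N-1}\to\mathcal X_N$ is bounded and holomorphic in $\nu$ for $\operatorname{Re}\nu>N$. For real $\nu>N$, the right side of \eqref{fix} preserves the set of continuous functions lying between positive multiples of $(1+E)^N$. It is a contraction with constant $\mu$ in the complete metric $\sup|\ln(h_1/h_2)|$ of Thompson \cite{Th}. Let $G^*_\nu$ be its unique fixed point.

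The map $h\mapsto h^\mu$ is holomorphic from a neighbourhood of $G_\nu^*$ in $\mathcal X_N$ to $\mathcal X_{N-1}$. The derivative of the right side of \eqref{fix} at $G^*_\nu$ has norm at most $\mu<1$ for the equivalent norm $\sup|h|/G^*_\nu$. The implicit function theorem gives local holomorphic families of fixed points. They are real for real $\nu$, so they equal $G^*_\nu$ there. Hence $G_\nu^*$ extends holomorphically to a complex neighbourhood $\mathcal N$ of $(N,\infty)$.

Choose a connected open set, relatively compact in $\mathcal N\setminus\mathbb Z$, that contains a small circle around $J$ and an interval of large real $\nu$. Fix a sufficiently small $E>0$. By Step 2, $G(E;\nu)=G^*_\nu(E)$ on the interval, and hence on the open set. Integrating around the circle gives
\[
\sum_jE^j\operatorname*{Res}_{\nu=J}G_j(\nu)=0
\]
for all small $E>0$. This contradicts Step 1.
\end{proof}

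\subsection*{Proof of Theorem \ref{free}:}

A polynomial identity on $O$ passes to the Taylor series at $\tau=0$, so it suffices to prove the first assertion. We write $c$ for $\hat c$ and suppose that it is not free. Differentiating a relation of least order, and of least degree for that order, and using \eqref{E} shows that $\CC(\tau,m)\langle c\rangle$ has finite transcendence degree over $\CC$.

Let $d=\deg Q\in\{1,2\}$. Let $q_0$ and $a_0$ be the leading coefficients of $Q$ and $a$, and put $b_1=b_m$. In all three cases $\deg a\le2-d$.

\step{Step 1: Expansion for large $m$.}
Put $x=1/m$, $s=\tau m^d$, and $E=e^{q_0s}$. In the variables $(s,x)$,
\[
\partial_\tau=x^{-d}\partial_s,\qquad \partial_m=x(d\,s\partial_s-x\partial_x).
\]
Write $w=w|_{\tau=0}+q_0s+W$. Then \eqref{W} becomes
\[
\partial_sW=(x^dQ-q_0)+x^d\bigl[a(w_{mm}+nw_m^2)+bw_m-e^w\bigr],\qquad W|_{s=0}=0 .
\]
The coefficient of $x^j$ on the right involves only coefficients of $W$ of lower order in $x$. The ring $\CC[s,E]$ is stable under integration from $0$. So there is a solution $W\in x\CC[s,E][[x]]$. It gives the Taylor series $c$, by uniqueness of formal solutions in $\CC((x))[[\tau]]$.

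The functions $s$ and $E$ are algebraically independent. We may therefore treat $E$ as an indeterminate with $\partial_sE=q_0E$, and this preserves all algebraic relations. Put $A=\CC[s]((x))$. Then $c$ is $E$ times a unit of $A[[E]]$, so $A[[E]]=A[[c]]$. With $M=\partial_\tau-b\partial_m$, expand
\[
p:=w_m=\sum_{j\ge0}p_jc^j,\qquad r:=Mw=\sum_{j\ge0}r_jc^j,\qquad p_j,r_j\in A .
\]
By construction,
\begin{equation}\label{init}
p_0\in x\CC[s][[x]],\qquad p_0|_{s=0}\in x^2\CC[[x]],\qquad x^dr_0-q_0\in x\CC[s][[x]].
\end{equation}
Equation \eqref{W} and the equality of mixed derivatives give
\begin{equation}\label{sys}
r=a(\partial_mp+np^2)+Q-c,\qquad (M-b_1)p=\partial_mr .
\end{equation}

\step{Step 2: Degree bounds.}
Let $A_l=m^l\CC[[\tau,x]]$. This is the set of elements of $A$ all of whose monomials $s^ix^k$ satisfy $di-k\le l$. It is closed in the $x$-adic topology of $A$ and stable under $\partial_s$. We claim that
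\begin{equation}\label{deg}
p_j\in A_{d-1-dj},\qquad r_j\in A_{d-dj}.
\end{equation}
For $j=0$, system \eqref{sys} gives
\begin{equation}\label{p0}
\partial_\tau p_0=\partial_m\bigl(a(\partial_mp_0+np_0^2)+bp_0+Q\bigr).
\end{equation}
The claim follows from \eqref{init} by induction on the power of $\tau$. For $j\ge1$, the first equation of \eqref{sys} gives
\[
r_j=a\bigl(\partial_m+(j+2n)p_0\bigr)p_j+t_j,\qquad t_j=a\sum_{0<i<j}(i+n)p_ip_{j-i}-\mathbf 1_{j=1}.
\]
The second then reads $L_jp_j=h_j$, where
\begin{equation}\label{Lj}
\begin{aligned}
L_j&=M-b_1+jr_0-(\partial_m+jp_0)\,a\,\bigl(\partial_m+(j+2n)p_0\bigr),\\
h_j&=(\partial_m+jp_0)t_j+\sum_{0<i<j}i\,(r_ip_{j-i}-p_ir_{j-i}).
\end{aligned}
\end{equation}
By induction $h_j\in A_{2d-1-dj}$. By \eqref{init} and the case $j=0$, we have $x^dL_j=\partial_s+jq_0+L_j'$, where $L_j'$ raises the order in $x$ and preserves every $A_l$. The operator $\partial_s+jq_0$ is invertible on $\CC[s]$, and its inverse does not raise degrees. A geometric series shows that $x^dL_j$ is invertible on $A$, with inverse preserving every $A_l$. This proves \eqref{deg}.

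\step{Step 3: The limit in cases (i) and (ii).}
Put $\epsilon=x$, $C=x^dc$, $P=x^{d-1}p$, and $Y=x^dr$. By \eqref{deg}, $P,Y\in\CC[[\tau,\epsilon,C]]$. Let $\zeta(\tau)$ be the value of $P$ at $\epsilon=C=0$. From \eqref{init} and \eqref{p0},
\[
\zeta'=\kappa(\zeta):=d\,(na_0\zeta^2+b_1\zeta+q_0),\qquad\zeta(0)=0 .
\]
Thus $\CC((\tau))=\CC((\zeta))$, and $P$ is a unit of $\cS=\CC((\zeta))[[\epsilon,C]]$. Let a bar denote reduction modulo $\epsilon$, and put $\theta=C\partial_C$. The terms of highest degree in \eqref{sys} give
\begin{equation}\label{limit}
\bar Y=a_0(\bar P\,\theta\bar P+n\bar P^2)+q_0-C,\qquad \bar Y\,\theta\bar P=\bar P\,\theta\bar Y .
\end{equation}
Consider the derivation
\begin{equation}\label{D}
D=M-\frac{MC}{\partial_mC}\,\partial_m,\qquad\text{where}\quad \frac{MC}{\partial_mC}=\frac{r+d\,bx}{p-d\,x}.
\end{equation}
The quotient lies in $m\cS$. Hence $DC=0$, $D\tau=1$, and $D\epsilon\in\epsilon\cS$. So $D$ preserves $\cS$ and $\epsilon\cS$, and it induces $\kappa(\zeta)\partial_\zeta$ modulo $\epsilon$.

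\step{Step 4: The limit in case (iii).}
Here $d=1$ and $a=a_0$. After a translation of $m$, made before Step 1, we have $b=b_1m$ with $b_1\ne0$. Put $v=e^{b_1\tau}$ and write $p_0=\sum_{k\ge0}f_k(\tau)x^k$. From \eqref{init} and \eqref{p0}, $f_0=q_0(v-1)/b_1$ and $f_1=0$. For $k\ge2$,
\[
f_k'+(k-1)b_1f_k=(k-1)a_0\Bigl((k-2)f_{k-2}-n\sum_{i+j=k-1}f_if_j\Bigr).
\]
By induction, the right side is a linear combination of the powers $v^i$ with $2-k\le i\le k-3$. Hence $f_k$ is a linear combination of those with $1-k\le i\le k-3$.

Give $v^ix^k$ the weight $i-2k$. Let $V_l$ be the set of series in $\CC[v,v^{-1}]((x))$ whose monomials have weight at most $l$. Then $p_0\in V_1$, with part of weight one equal to $q_0v/b_1$, and $r_0\in V_2$. By \eqref{Lj}, $xL_j-jq_0$ raises the order in $x$ at fixed $\tau$ and preserves every $V_l$. So $xL_j$ is invertible on $\CC[[\tau]]((x))$, which contains $p_j$ by \eqref{deg}, and its inverse preserves every $V_l$. Induction in \eqref{Lj} gives $p_j\in V_{1-2j}$ and $r_j\in V_{2-2j}$.

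Now put
\[
\epsilon=m^{-1/2},\qquad \zeta=q_0v\epsilon/b_1,\qquad C=\epsilon^2c,\qquad P=\epsilon p,\qquad Y=\epsilon^2r .
\]
The monomial $v^ix^k$ is a constant multiple of $\zeta^i\epsilon^{2k-i}$. Hence $P,Y\in\cS=\CC((\zeta))[[\epsilon,C]]$, and $P=\zeta$ at $\epsilon=C=0$. We have
\[
M\zeta=\tfrac32b_1\zeta,\qquad M\epsilon=\tfrac12b_1\epsilon,\qquad \partial_m\zeta=-\tfrac12\epsilon^2\zeta,\qquad \partial_m\epsilon=-\tfrac12\epsilon^3 .
\]
The leading terms of \eqref{sys} again give \eqref{limit}. The quotient in \eqref{D} now lies in $\epsilon^{-1}\cS$. So $D$ again preserves $\cS$ and $\epsilon\cS$, and it induces $\kappa(\zeta)\partial_\zeta$ with $\kappa(\zeta)=\frac32b_1\zeta$.

\step{Step 5: Counting poles.}
By \eqref{limit}, $\bar Y/\bar P$ does not depend on $C$. Write $\bar P=\zeta(1+\varrho)$. Then $\bar Y=(na_0\zeta^2+q_0)(1+\varrho)$, and the first equation of \eqref{limit} becomes \eqref{wave} with
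\[
Z=\frac{C}{a_0\zeta^2},\qquad \nu=\frac{q_0}{a_0\zeta^2}-n .
\]
Hence $\bar P=\sum_j\bar P_j(\zeta)C^j$ has rational coefficients. By Lemma A, the union of their pole sets is infinite.

On the other hand, $P,DP,D^2P,\dots$ lie in $\CC(m^{1/2})\langle c\rangle$, which has finite transcendence degree. They therefore satisfy a nonzero polynomial relation with coefficients in $\CC$. Reduction modulo $\epsilon$ gives
\[
F(\bar P,\bar D\bar P,\dots,\bar D^N\bar P)=0,\qquad \bar D=\kappa(\zeta)\partial_\zeta,\quad F\ne0 .
\]
Take $F$ of least total degree. Then its partial derivatives $F_i$ do not all vanish at $\bar P$. Let $j_0$ be the least order in $C$ of the series $F_i(\bar P,\bar D\bar P,\dots)$. Let $l_i\in\CC(\zeta)$ be their coefficients of $C^{j_0}$. For $j>j_0$, expand $F$ around the truncation $\sum_{i<j}\bar P_iC^i$ and take the coefficient of $C^{j+j_0}$. The quadratic remainder is $O(C^{2j})$, so
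\[
\sum_il_i\bar D^i\bar P_j=\text{a polynomial in }\bar P_0,\dots,\bar P_{j-1}\text{ and their $\bar D$-derivatives}.
\]
The operator on the left is nonzero and independent of $j$. By induction, each finite pole of $\bar P_j$ is a singular point of this operator or a pole of one of $\bar P_0,\dots,\bar P_{j_0}$. These points form a finite set, which is a contradiction. \qed

\subsection*{Proof of Theorem \ref{main}:}

If the chain computes $u$ or $u_m$, append the elementary step $c_m-(1-\varphi)u_mc=0$. So we may assume that it computes $c$.

For $h\in\mathcal C$, let $h^*=1/h$ on $\{h\ne0\}$ and $h^*=0$ on the interior of $\{h=0\}$. Then $h^*\in\mathcal C$, and each first derivative $h'$ satisfies $h'=hh^*h'$. Thus every ideal of $\mathcal C$ is stable under differentiation.

The values of nonzero polynomials at $t,m,c,c_m,\dots$ form a multiplicative subset of $\mathcal C$. By Theorem \ref{free} it does not contain $0$. Choose a prime ideal $\mathfrak p$ disjoint from it. The fraction field of $\mathcal C/\mathfrak p$ is a differential field. Let $K_i$ be the subfield generated by the image of $\mathcal A_i$. Then $K_0=\CC(t,m)$, and the image of $c$ is free over $K_0$.

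If finitely many functions $h_j$ do not all vanish on any nonempty open set, then $\sum_j|h_j|^2$ is a unit of $\mathcal C$. So they do not all lie in $\mathfrak p$. Each link of the chain therefore gives a step from $K_{i-1}$ to $K_i$ in the sense of Definition \ref{steps}.

Since $c\in K_N$, there is an $i$ such that $c$ is free over $K_{i-1}$ but not over $K_i$. By Theorem \ref{rigid}, step $i$ is an Epstein--Zin step of index $n$. If $n\notin\{\frac12,1\}$, the functions $f_i-c$, $\tilde a-a$, $\tilde b-b$, $\tilde Q-Q$ all lie in $\mathfrak p$. By the previous paragraph they vanish together on a nonempty open set. \qed

\subsection*{Proof of Corollary \ref{class}:}

If $n=-1$, then $g=1/c$ solves the linear equation $g_\tau=ag_{mm}+bg_m-Qg+1$, and two elementary steps compute $c$. If $n\ne-1$, Theorem \ref{main} requires an Epstein--Zin step. This proves (a).

Since $R+(1-R)\rho^2=R(1-\rho^2)+\rho^2>0$, the condition in (b) means $n<0$. If $n\ge0$, Theorem \ref{main} requires a step of index $n$, which is not time-additive. If $n<0$, equation \eqref{E} is itself a time-additive step.

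For $n<0$ and $n\ne-1$, the corresponding investor can be given explicitly. Take risk aversion $\gamma'=-n$, time preference $\delta'=\delta^{\varphi\gamma'}$, factor drift $b$, and factor volatility $\beta$. Let the correlation and the risk premia be zero. With the short rate $r'=(Q-\delta'/\gamma')/(1-1/\gamma')$, this investor has the same reduced data as the insurer. \qed

\subsection*{Proof of Corollary \ref{indep}:}

It suffices to treat the Taylor series $\hat c_1,\dots,\hat c_N$, which lie in the differential field $\CC(m)((\tau))$. Fix $j$. By Theorem \ref{free}, $\hat c_j$ is free over $\CC(\tau,m)$. Adjoin $\hat c_1,\dots,\hat c_{j-1}$ one at a time. Each adjunction is an Epstein--Zin step.

Suppose that $\hat c_j$ ceases to be free when $\hat c_i$ is adjoined. Theorem \ref{rigid} gives $n_i=n_j$. By hypothesis this common index is not $\frac12$ or $1$. The theorem then gives $\hat c_i=\hat c_j$ and equality of the coefficients. So the reduced data agree, a contradiction.

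Hence $\hat c_j$ is free over $\CC(\tau,m)\langle\hat c_1,\dots,\hat c_{j-1}\rangle$ for every $j$, which is the assertion. \qed

\end{document}
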